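\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{Stat}{Statement}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\title{Asymptotically optimal second-moment estimates\\ for the time a regenerative process\\ takes to reach a high level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a regenerative process reaches a level in one cycle with a small probability $q$, the normalized time of first passage is approximately exponential. Assuming only that the cycle length has a finite second moment, we give explicit two-sided estimates of the error at every point $x>0$. They imply the estimates of Akbash, Matsak and Zakusylo, which require $x<1$ and a moment of order greater than two. For each fixed $x$, the terms of order $q$ are best possible as $q\to0$ in the class of processes with given bounds on the second moments. When the distribution of the cycle length is fixed, the error is found up to $o(q)$. The $M/G/1$ and $M/M/1$ queues serve as examples.
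\end{abstract}

\section{Introduction. Main results}

A repairable system fails, and a buffer overflows, when some random process first reaches a high level. If the process is regenerative, this time is a geometric sum with one extra summand, the delay. By R\'enyi's theorem it is nearly exponential, and in applications one needs guaranteed bounds for the error.

The uniform error is well understood. Brown \cite{Br} found an asymptotically tight uniform bound for geometric sums and also treated a delay. See \cite{PR} for Stein's method and \cite{WL} for recent two-sided bounds in a restart model. Estimates based on renewal theory, including non-uniform ones, are given in \cite{Ka,VK}, and asymptotic expansions for a fixed law of the summands in \cite{BG}. The closest work is that of Akbash, Matsak and Zakusylo \cite{AMZ}, who bound the error for a regenerative process at a given point $x\in(0,1)$. Here we find the best possible first-order bounds at every point $x>0$. To our knowledge they are new even for geometric sums without delay.

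We keep the notation of \cite{AMZ}. A cycle is a pair $(T,\xi)$, where $0\le T<\infty$, $\PP(T>0)>0$, and $\xi(t)$, $0\le t<T$, is a real random process with $\xi(0)=0$. The regenerative process $X(t)$, $t\geq0$, is the concatenation of independent copies of this cycle. For a level $u>0$ put
\[
\mathfrak T_X(u)=\inf\{t: X(t)\ge u\},\qquad A_u=\{\xi(t)\ge u\ \text{for some } t<T\},
\]
and let $\chi=\inf\{t:\xi(t)\ge u\}$ on $A_u$. These objects are assumed measurable. Set
\[
q=\PP(A_u)\in(0,1),\qquad q^*=-\ln(1-q),
\]
\[
m_r=\E T^r,\qquad m_r^-=\E(T^r\mid \bar A_u),\qquad \hat m_r^+=\E(\chi^r\mid A_u).
\]
The quantity to be estimated is
\[
\Delta_X(x)=\PP\left(\mathfrak T_X(u)>\frac{x m_1^-}{q^*}\right)-e^{-x}.
\]
Our assumption is
\begin{equation}\label{cond}
0<m_2^-<\infty,\qquad \hat m_1^+<\infty .
\end{equation}
Both moments, and also $\hat m_2^+$, are finite if $\E T^2<\infty$. Let $\eta$ have the law of $q^*\chi/m_1^-$ given $A_u$, and put
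\[
\sigma^2=\frac{m_2^-}{(m_1^-)^2}-1,\quad \beta=(1+\sigma^2)q^*,\quad b=\frac{(1+\sigma^2)q}{1-q},\quad d_r=\E\eta^r=\Big(\frac{q^*}{m_1^-}\Big)^r\hat m_r^+ .
\]

In this notation Theorem 1 of \cite{AMZ} reads as follows. If $m_\gamma<\infty$ for some $\gamma>2$, $q<1/2$ and $0<x<1$, then
\begin{equation}\label{old}
-\beta-c_0\le e^x\Delta_X(x)-d_1\le (e-2)\big(2xd_1+(4\beta-q^*)x+\beta(2\beta-q^*)\big)+c_1 .
\end{equation}
Here $c_0=\frac{\gamma(1+q)m_\gamma}{(\gamma-1)(m_1^-)^\gamma}(q^*/x)^{\gamma-1}$, and $c_1\ge0$ is another term proportional to $m_\gamma$.

To state our estimates, put $g(y)=(e^y-1-y)/y^2$, $g(0)=1/2$, and for $x\ge0$
\begin{align*}
U(x)&=e^{-x}\max\Big\{\frac x2,\ \max_{0\le y\le x}\big[(1+x-y)g(y)-1\big]\Big\},\\
L(x)&=-e^{-x}\max\Big\{1-\frac x2,\ \frac1{4g(x)}\Big\},\qquad
\delta(x)=e^{-x}\,\E\big(e^{\min(\eta,x)}-1\big).
\end{align*}
We shall see that $U(x)=xe^{-x}/2$ for $x\le3$ and $L(x)=(x/2-1)e^{-x}$ for $x\le1$. The term $\delta(x)$ is the effect of adding the delay to an exactly exponential variable, as in the convolution approximation of \cite{GNT}.

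\begin{thm}\label{t1}
Assume (\ref{cond}) and put $R=3b^2+\frac32 b\,d_1$. For all $0<q<1$ and $x>0$,
\begin{equation}\label{main}
q^*\big(\sigma^2L(x)-e^{-x}\big)-R\ \le\ \Delta_X(x)-\delta(x)\ \le\ q^*\sigma^2U(x)+R,
\end{equation}
and also
\begin{equation}\label{crude}
-(1-e^{-\beta})\big(e^{-x}+\delta(x)\big)\le\Delta_X(x)-\delta(x)\le b\,(1-e^{-x-\beta})\min\Big\{\frac12,\frac x\beta\Big\}.
\end{equation}
If in addition $\hat m_2^+<\infty$, then
\begin{equation}\label{delay}
-\frac{d_2}{4(e^x-1)}\le e^x\delta(x)-d_1\le g(x)\,d_2 .
\end{equation}
\end{thm}

\begin{rem}\label{r1}
The principal estimate is (\ref{main}). Its remainder $R$ can outweigh the gain over (\ref{old}) when $b$ is not small or $x$ is very small. For this reason we include the cruder estimate (\ref{crude}), whose left half is a standard consequence of the Jensen and Lorden inequalities. Estimate (\ref{crude}) implies (\ref{old}) for all parameter values allowed there; this is checked in Section 3.
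\end{rem}

\begin{cor}\label{c1}
Let the process and the level vary so that $q\to0$, the variables $T^2$ are uniformly integrable, and $m_1$ is bounded away from zero. Then for fixed $0<x\le1$
\begin{equation}\label{cor}
\frac{\sigma^2x}{2}-1-\sigma^2+o(1)\ \le\ \frac{e^x\Delta_X(x)}{q^*}-\frac{\hat m_1^+}{m_1^-}\ \le\ \frac{\sigma^2x}{2}+o(1).
\end{equation}
\end{cor}

\begin{rem}
For the same quantity, and with $m_\gamma$ bounded, (\ref{old}) gives the bounds
\[
-1-\sigma^2+o(1)\qquad\text{and}\qquad (e-2)\Big(4\sigma^2+3+\frac{2\hat m_1^+}{m_1^-}\Big)x+o(1).
\]
Thus the lower bound rises by $\sigma^2x/2$. In the upper bound the coefficient of $\sigma^2x$ falls from $4(e-2)\approx2.87$ to $1/2$, and the other two terms disappear. The last of them is unbounded even for the $M/M/1$ queue.
\end{rem}

The first-order terms in (\ref{main}) and (\ref{delay}) cannot be improved at any point. For $\sigma_0\ge0$ and $s>0$, let $\mathcal K_q$ be the class of regenerative processes with
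\[
\PP(A_u)=q,\qquad m_1^-=1,\qquad m_2^-\le1+\sigma_0^2,\qquad \E(\chi^2;A_u)=q\,\hat m_2^+\le s .
\]

\begin{thm}\label{t2}
For all fixed $x>0$, $\sigma_0\ge0$ and $s>0$,
\begin{align*}
\lim_{q\to0}\ \sup_{X\in\mathcal K_q}\frac{\Delta_X(x)-e^{-x}d_1}{q^*}&=\sigma_0^2U(x)+s\,e^{-x}g(x),\\
\lim_{q\to0}\ \inf_{X\in\mathcal K_q}\frac{\Delta_X(x)-e^{-x}d_1}{q^*}&=\sigma_0^2L(x)-e^{-x}-\frac{s\,e^{-x}}{4(e^x-1)} .
\end{align*}
\end{thm}

\begin{rem}
The two branches of $U$ and $L$ come from two kinds of extremal cycles. In the first, the cycle length has a single non-zero value. In the second it is constant except for rare cycles of length of order $1/q$. The second kind determines $L$ for $x\ge2$ and $U$ for $x\ge4$. In particular, $U(x)\ge e^{-x}(g(x)-1)\sim x^{-2}$ as $x\to\infty$, so the optimal upper bound does not decay exponentially. As $x\downarrow0$, the function $e^{-x}-\sigma^2L(x)$ tends to $1+\sigma^2$, the constant in the uniform bound of \cite{Br}.
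\end{rem}

For a fixed law of the cycle length the two bounds can be replaced by an equality.

\begin{thm}\label{t3}
Let the law of $T$ not depend on $u$, let $\E T^2<\infty$, and let $0<q=q(u)\to0$ as $u\to\infty$. Put $K=m_2/(2m_1^2)$. For every $x_0>0$, uniformly in $x\ge x_0$,
\begin{equation}\label{exact}
\Delta_X(x)=q^*e^{-x}\Big(\frac{\hat m_1^+}{m_1}+\Big(K-\frac12\Big)x-K+\Pi_u(x)\Big)+o(q).
\end{equation}
Here $\Pi_u=0$ if $T$ is non-arithmetic. If $T$ is arithmetic with span $v$, then
\[
\Pi_u(x)=\frac v{m_1}\,\E\Big(\Big\{\frac{xm_1^-/q^*-\chi}{v}\Big\}-\frac12\ \Big|\ A_u\Big),
\]
where $\{\cdot\}$ is the fractional part.
\end{thm}

\begin{rem}
No further moment assumption can improve (\ref{cor}). Let $v\ge1$, and let $T=v$ with probability $1/v$ and $T=0$ otherwise. On a cycle of length $v$, let the process jump at time $v/2$ from $0$ to an independent exponential height. Then $m_1=1$, $K=v/2$, $\sigma^2\to v-1$, and $xm_1^-/q^*$ tends to infinity continuously in $u$. By (\ref{exact}), the two sides of (\ref{cor}) are the lower and the upper limit as $u\to\infty$ for this single process.
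\end{rem}

The proofs use several known ideas. The equilibrium identity and the ``new worse than used'' property in Lemma \ref{l2} are standard tools for geometric sums \cite{Br,Ka,PR}. The lower bound in Lemma \ref{l3} adapts the proof of Lorden's inequality by Carlsson and Nerman \cite{CN}; we add a weight that separates short summands from long ones. For sums without delay and with a fixed, sufficiently regular law, corrections of the type (\ref{exact}) are known \cite{BG}. Theorem \ref{t3} admits a delay and a law of the summands that changes with $u$, and needs no smoothness. Its proof uses the compactness argument from Feller's proof of the renewal theorem \cite{Fe}.

Section 2 treats geometric sums, Section 3 contains the proofs of the theorems, and Section 4 applies them to queues.

\section{Four lemmas for geometric sums}

We begin with the functions that enter the estimates. Write $a_+=\max(a,0)$. Let $h(x)=xe^{-x}$ for $x\ge0$ and $h(x)=0$ for $x<0$. For $x\ge0$ and $y>0$ put
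\[
\ph(x,y)=\frac1{y^2}\int_0^y\big(h(x-z)-h(x)\big)\,dz .
\]
Integration gives
\begin{equation}\label{phi}
e^x\ph(x,y)=\begin{cases}(1+x-y)g(y)-1,& y\le x,\\ \big(x^2g(x)-xy\big)/y^2,& y\ge x.\end{cases}
\end{equation}
Let $\ph_0^+(x)=h(x)/2$ and $\ph_0^-(x)=h(x)/2-e^{-x}$. For $x\le1$ put $\ph^\pm(x,y)=\ph_0^\pm(x)$, and for $x>1$ put
\[
\ph^+(x,y)=\ph(x,y)+(1-y)_+\,e^{-x}g(y),\qquad \ph^-(x,y)=\ph(x,y)-\tfrac12(1-y)_+\,e^{-x}.
\]
By (\ref{phi}), $\ph^\pm(x,y)\to\ph_0^\pm(x)$ as $y\to0$, locally uniformly in $x$. We set $\ph^\pm(x,0)=\ph_0^\pm(x)$.

\begin{lem}\label{l1}
(a) $U=\ph_0^+$ on $[0,3]$ and $L=\ph_0^-$ on $[0,1]$. For $x>1$,
\[
U(x)=\max\Big\{\ph_0^+(x),\sup_{y\ge1}\ph(x,y)\Big\},\qquad L(x)=\min\Big\{\ph_0^-(x),\inf_{y\ge1}\ph(x,y)\Big\}.
\]
(b) For all $x,y\ge0$,
\[
\ph^+(x,y)\le\min\Big\{U(x),\ph_0^+(x)+\frac{y}{2e^2}\Big\},\qquad
\ph^-(x,y)\ge\max\Big\{L(x),\ph_0^-(x)-\frac{y}{2e^2}\Big\}.
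\]
(c) $0\le U\le1/(2e)$ and $-1\le L\le0$. Both functions are Lipschitz, and almost everywhere $-1\le U'(x)\le e^{-x}$ and $0\le L'(x)\le3/2$.
\end{lem}

\begin{proof}
The series $g(y)=\sum_{j\ge2}y^{j-2}/j!$ shows that $g$ is convex, $1/2\le g(y)\le e^y/2$ and $0\le g'\le g$. Since $g(2)>1$ and $g'(2)=1/2$, we also have $g(y)>y/2$. Since $h'\ge-e^{-2}$, we have $\ph\le1/(2e^2)$.

\emph{The function $U$.} By (\ref{phi}), $\ph(x,y)\le\ph(x,x)_+$ for $y\ge x>0$. Hence $U=\max\{\ph_0^+,\sup_{y>0}\ph\}$, and $0\le U\le1/(2e)$. For $y\le x\le3$,
\[
e^x\ph(x,y)=\sum_{j\ge2}\frac{(x+1-j)y^{j-2}}{j!}\le\frac{x-1}2+\frac{(x-2)y}6\le\frac x2 ,
\]
so $U=\ph_0^+$ on $[0,3]$. For $y\le1<x$,
\[
e^x\ph(x,y)\le e^x\ph^+(x,y)=\frac x2+\sum_{j\ge3}\frac{(x+2-2j)y^{j-2}}{j!}\le\frac x2+\frac{(x-4)_+\,y}{4}.
\]
If $x\ge4$, the right side is at most $(x-2)g(3)-1=e^x\ph(x,3)$, because $g(3)>3/2$. Also $(x-4)_+e^{-x}\le e^{-5}$. For $y\ge1$ and $x>1$ we have $\ph^+=\ph\le y/(2e^2)$. This proves the assertions about $U$ and $\ph^+$ in (a) and (b).

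For $x\ge1$, the function $e^x\partial_x\ph(x,y)$ equals $1-(x-y)g(y)$ if $y\le x$, and it equals $(x+y(x-1))/y^2\in[0,1]$ if $y\ge x$. In the first case $e^{-x}(x-y)g(y)\le h(x-y)/2$. Hence $-1\le\partial_x\ph\le e^{-x}$. The derivative of $\ph_0^+$ satisfies the same bounds for all $x>0$. The resulting bounds for increments pass to suprema, which gives (c) for $U$.

\emph{The function $L$.} For $x\le1$ we have $1/(4g(x))\le1/2\le1-x/2$, so $L=\ph_0^-$. Let $x>1$. For $y\le x$,
\[
e^x\ph(x,y)\ge\frac{x-y}2+g(y)-1\ge\frac x2-1+\frac{(1-y)_+}{2},
\]
that is, $\ph^-\ge\ph_0^-$. For $y\ge x$ we have $\ph^-=\ph$, and $e^x\ph$ is a quadratic polynomial in $1/y$. Its minimum $-1/(4g(x))$ is attained at $y=2xg(x)\ge x$. In this range
\[
\ph_0^--\ph^-\le(x-1)e^{-x}/2\le y/(2e^2).
\]
This completes (a) and (b). The first branch of $L$ is used only for $x\le2$, where its derivative $(3-x)e^{-x}/2$ lies in $[0,3/2]$. The second has derivative $e^{-x}(1+g'/g)/(4g)\in[0,1]$. As $L(0)=-1$, (c) follows.
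\end{proof}

Now fix $q\in(0,1)$ and put $\eps=q/(1-q)$ and $\theta=\eps/q^*\ge1$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent identically distributed non-negative variables with
\[
\E\zeta=\eps,\qquad \E\zeta^2=(1+\sigma^2)\eps^2=\eps b .
\]
Let $\nu$ be independent of them, with $\PP(\nu=n)=q(1-q)^{n-1}$, $n\ge1$. The sum $Y=\zeta_1+\dots+\zeta_{\nu-1}$ has mean $1$.

Take a pair $(V,Z)$, independent of $Y$, such that $\E f(V)=\eps^{-1}\E\zeta f(\zeta)$ and $Z$ is uniform on $(0,V)$ given $V$. Then $Z$ has density $\PP(\zeta>z)/\eps$, and $\E V=b$, $\E Z=b/2$. For real $x$ put
\[
p(x)=\PP(Y>x),\qquad p_1(x)=\PP(Y+Z>x),\qquad r(x)=p_1(x)-p(x)\ge0,
\]
\[
D(x)=p(x)-e^{-x_+},\qquad D_1(x)=p_1(x)-e^{-x_+}=D(x)+r(x).
\]

\begin{lem}\label{l2}
For $x,y\ge0$,
\begin{gather}
p(x+y)\ge p(x)p(y),\qquad p(x)\ge e^{-(x+b)/\theta},\qquad p_1(x)=1-\int_0^xp(w)\,dw,\label{basic}\\
0\le D_1(x)\le(1-p(x))\min\{b/2,x\},\qquad -be^{-x}\le D(x)\le b/2,\label{apriori}\\
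\Big|D_1(x)-\E\int_{x-Z}^xh(w)\,dw\Big|\le\frac{b^2}2 .\label{smooth}
\end{gather}
\end{lem}

\begin{proof}
Let $N(x)=\min\{n:\zeta_1+\dots+\zeta_n>x\}$. Then $p(x)=\E(1-q)^{N(x)}$. Restarting the walk at step $N(x)$ shows that $N(x+y)\le N(x)+N'(y)$, where $N'(y)$ is a copy of $N(y)$ independent of $N(x)$. This gives the first inequality.

Lorden's inequality \cite{Lo} states that the mean overshoot over any level $x\geq0$ is at most $\E\zeta^2/\E\zeta=b$. By Wald's identity $\eps\E N(x)\le x+b$, and Jensen's inequality gives the second inequality.

Put $f(s)=\E e^{-sZ}=(1-\E e^{-s\zeta})/(\eps s)$. Then $\E e^{-sY}=1/(1+sf(s))$, and therefore $\E e^{-s(Y+Z)}=(1-\E e^{-sY})/s$. So $Y+Z$ has density $p$ on $[0,\infty)$, which completes (\ref{basic}).

It follows that $D_1(0)=0$ and $D_1'=-D=r-D_1$ almost everywhere. Let $\mathcal E$ be an independent standard exponential variable, and let $k(w)=\E(e^{Y-w};Y\le w)$ be the density of $Y+\mathcal E$. Since $r(w)=\PP(Y\le w<Y+Z)$,
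\begin{equation}\label{D1}
D_1(x)=\int_0^xe^{w-x}r(w)\,dw=\PP(x-Z<Y+\mathcal E\le x)=\E\int_{x-Z}^xk(w)\,dw .
\end{equation}
Here $0\le k(w)\le1-p(w)$, which gives the bounds for $D_1$. The bounds for $D$ follow from $D\le D_1$ and $p(x)\ge e^{-x-b}$.

Finally, for $w\ge0$,
\[
k(w)=\PP(Y+\mathcal E>w)-p(w)=h(w)-D(w)+\int_0^we^{t-w}D(t)\,dt .
\]
By (\ref{apriori}), $-b/2-b/e\le k(w)-h(w)\le be^{-w}+\frac b2(1-e^{-w})$. Hence $|k-h|\le b$ everywhere, and (\ref{D1}) gives (\ref{smooth}).
\end{proof}

Thus $D_1$ is known up to $O(b^2)$. The next lemma controls the remaining term $r$ and is the main step.

\begin{lem}\label{l3}
For all $x\ge0$,
\[
\E V\ph^-(x,V)-2b^2\le D(x)\le\E V\ph^+(x,V)+2b^2 .
\]
\end{lem}

\begin{proof}
Fix $x$, and put $H(z)=\int_{x-z}^xh(w)\,dw$ and $\psi(z)=e^{-(x-z)_+}-e^{-x}$. Since $h'(w)=e^{-w}-h(w)$ for $w>0$, we have $H(z)-\psi(z)=h(x-z)-h(x)$. Therefore
\begin{equation}\label{condV}
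\E\big(H(Z)-\psi(Z)\mid V\big)=V\ph(x,V),\qquad \E\big(\psi(Z)\mid V\big)=Ve^{-x}g(V)\ \text{ on }\{V\le x\}.
\end{equation}

\emph{Upper bound.} If $x\le1$, then $H(z)\le zh(x)$, and (\ref{smooth}) gives $D(x)\le D_1(x)\le b\ph_0^+(x)+b^2/2$.

Let $x>1$ and $\omega=\min(V,1)$, so that $\E\omega\le b$. The difference $p(x-z)-p(x)$ is non-negative, and by (\ref{apriori}) it is at least $\psi(z)-3b/2$. Hence
\[
r(x)=\E\big(p(x-Z)-p(x)\big)\ge\E\,\omega\big(p(x-Z)-p(x)\big)\ge\E\,\omega\psi(Z)-\tfrac32b^2 .
\]
With (\ref{smooth}) this gives
\[
D(x)\le\E\big(H(Z)-\psi(Z)\big)+\E(1-V)_+\psi(Z)+2b^2,
\]
which is the required bound by (\ref{condV}).

\emph{Lower bound.} Let $Z'$ be an independent copy of $Z$, and put
\[
B(z)=\E\big(p(x-z+Z')-p(x)\big)_+ .
\]
By (\ref{basic}), $p_1(x+z')\ge p_1(x)-z'p(x)$ for $z'\ge0$. Thus
\[
r(x)-z'p(x)\le p_1(x+z')-p(x)\le\E\big(p(x+z'-Z)-p(x)\big)_+ .
\]
The right side is non-negative, so integration in $z'$ gives $\E(r(x)-Zp(x))_+\le\E B(Z)$. Consequently, for every random variable $\omega$ with values in $[0,1]$,
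\begin{equation}\label{CN}
r(x)\le r(x)\,\E\omega+p(x)\,\E(1-\omega)Z+\E B(Z).
\end{equation}

We estimate $B$. For $w>0$ we have $p(x)\ge p(x-w)p(w)$, by (\ref{basic}) if $w\le x$ and by monotonicity if $w>x$. So for every $w\le z$,
\[
\big(p(x-w)-p(x)\big)_+\le p(x-z)\big(1-p(w)\big).
\]
Taking $w=z-Z'$ and using (\ref{apriori}), we obtain
\begin{equation}\label{B}
B(z)\le p(x-z)\big(1-p_1(z)\big)\le\tilde\psi(z)+\frac{bz}2,\qquad \tilde\psi(z)=e^{-(x-z)_+}(1-e^{-z}).
\end{equation}
Note that $\tilde\psi(z)=\psi(z)$ for $z\le x$. Also, by (\ref{apriori}),
\[
r(x)\le b/2+be^{-x},\qquad p(x)\,\E(1-\omega)Z\le e^{-x}\E(1-\omega)Z+b^2/4 .
\]

Let $x>1$. For $z>x$ we have $B(z)\le1-p(x)\le\psi(z)+be^{-x}$. Hence $B(z)\le\psi(z)+bz/2$ for all $z$. Take $\omega=\min(V,1)$, so that $r(x)\E\omega\le b^2$. Then (\ref{CN}) and (\ref{smooth}) give
\[
D(x)\ge\E\big(H(Z)-\psi(Z)\big)-e^{-x}\E(1-V)_+Z-2b^2=\E V\ph^-(x,V)-2b^2 .
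\]

Let $x\le1$. Take $\omega=\min(Z,1)$, so that again $r(x)\E\omega\le b^2$. Now (\ref{CN}), (\ref{B}) and (\ref{smooth}) give
\[
D(x)\ge e^{-x}\E\big(\Gamma(Z)-Z+Z\min(Z,1)\big)-2b^2,\qquad \Gamma=e^x(H-\tilde\psi).
\]
For $z\le x$ we have $\Gamma(z)=(x-z)e^z-x\ge(x-1)z-z^2$. For $z>x$ we have $\Gamma(z)=e^{x-z}-1-x\ge-z$ and $x\le\min(z,1)$. In both cases $\Gamma(z)\ge(x-1)z-z\min(z,1)$. Therefore $D(x)\ge e^{-x}(x-2)\E Z-2b^2=b\ph_0^-(x)-2b^2$.
\end{proof}

It remains to pass to the normalization by $q^*$. Put $\Delta_0(x)=p(\theta x)-e^{-x_+}$, so that $\Delta_0(x)=0$ for $x<0$.

\begin{lem}\label{l4}
For all $x\ge0$,
\begin{gather}
\Big|\Delta_0(x)-D(\theta x)+\frac\eps2h(\theta x)\Big|\le\frac{\eps^2}6,\label{scale}\\
q^*\big(\sigma^2L(x)-e^{-x}\big)-3b^2\le\Delta_0(x)\le q^*\sigma^2U(x)+3b^2 .\label{nodelay}
\end{gather}
\end{lem}

\begin{proof}
Put $x'=\theta x$ and $\ell=\ln\theta$. The number $\theta$ is the average of $e^t$ over $[0,q^*]$, so convexity gives $q^*/2\le\ell\le\eps/2$. Also $0\le\eps-q^*\le\eps^2/2$.

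The function $t\mapsto\exp(-x'e^{-t})$ has derivative $h(x'e^{-t})\le1/e$. Its second derivative is bounded in absolute value by $\sup_{w\geq0}|w(1-w)|e^{-w}\le4e^{-2}$. Taylor's formula on $[0,\ell]$ gives $e^{-x}-e^{-x'}\le\eps/(2e)$ and
\[
\Big|e^{-x}-e^{-x'}-\frac\eps2h(x')\Big|\le\frac{\eps^2}{4e}+\frac{\eps^2}{2e^2}\le\frac{\eps^2}6 .
\]
This is (\ref{scale}).

Let $\Lambda(y)=(\ph^+(x',y)-\ph_0^+(x'))_+$. By Lemma \ref{l1}(b) and the inequality $\zeta^2\le(\zeta-\eps)^2+2\eps\zeta$,
\[
\E V\Lambda(V)=\eps^{-1}\E\zeta^2\Lambda(\zeta)\le\eps\sigma^2\big(U(x')-\ph_0^+(x')\big)+e^{-2}\eps b .
\]
The same argument applies to $(\ph_0^--\ph^-)_+$, with $\ph_0^--L$ in place of $U-\ph_0^+$. Since $b=\eps+\eps\sigma^2$, Lemma \ref{l3} and (\ref{scale}) give
\[
\eps\big(\sigma^2L(x')-e^{-x'}\big)-cb^2\le\Delta_0(x)\le\eps\sigma^2U(x')+cb^2,\qquad c=2+e^{-2}+\tfrac16<\tfrac52 .
\]
By Lemma \ref{l1}(c),
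\begin{gather*}
\eps\sigma^2U(x')\le\eps\sigma^2\Big(U(x)+\frac\eps{2e}\Big)\le q^*\sigma^2U(x)+\frac{b^2}2,\\
\eps\big(\sigma^2L(x')-e^{-x'}\big)\ge\eps\big(\sigma^2L(x)-e^{-x}\big)\ge q^*\big(\sigma^2L(x)-e^{-x}\big)-\frac{b^2}2 .
\end{gather*}
This proves (\ref{nodelay}).
\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

Let $\nu$ be the number of the first cycle in which $A_u$ occurs. Given $\nu=n$, the first $n$ cycles are independent, the last being conditioned on $A_u$ and the others on $\bar A_u$. So $\mathfrak T_X(u)$ is distributed as the sum of $S=T_1^-+\dots+T_{\nu-1}^-$ and an independent delay with the law of $\chi$ given $A_u$. Here $T^-,T_1^-,\dots$ are independent of each other and of $\nu$, and have the law of $T$ given $\bar A_u$.

Apply Section 2 with $\zeta=\eps T^-/m_1^-$. Then $q^*\mathfrak T_X(u)/m_1^-$ has the law of $Y/\theta+\eta$, and
\begin{equation}\label{dec}
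\Delta_X(x)=\E\,p\big(\theta(x-\eta)\big)-e^{-x}=\delta(x)+\E\Delta_0(x-\eta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
The value $\Delta_0(x-\eta)$ satisfies the bounds (\ref{nodelay}) taken at the point $(x-\eta)_+$. For $\eta>x$ this holds because the value is zero. By Lemma \ref{l1}(c), these bounds are Lipschitz with constant at most $\frac32q^*(1+\sigma^2)\le\frac32b$. Hence (\ref{dec}) gives (\ref{main}).

Since $b=\theta\beta$, (\ref{basic}) gives $p(\theta w)\ge e^{-w_+-\beta}$ for all real $w$. With (\ref{dec}) this proves the left half of (\ref{crude}). For $0\le w\le x$, by (\ref{apriori}),
\[
\Delta_0(w)\le D_1(\theta w)\le(1-e^{-x-\beta})\min\{b/2,\theta x\},
\]
which proves the right half.

Finally, for $z\ge0$,
\begin{equation}\label{elem}
-\frac{z^2}{4(e^x-1)}\le e^{\min(z,x)}-1-z\le g(x)z^2 .
\end{equation}
Indeed, for $z\le x$ the middle term is $g(z)z^2$. For $z>x$ it is at most $g(x)x^2$, and the left inequality amounts to $(z-2(e^x-1))^2\ge0$. Taking $z=\eta$ gives (\ref{delay}). Equality holds in (\ref{elem}) on the right at $z=x$, and on the left at $z=2(e^x-1)$.
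\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{r1}]
Let $q<1/2$ and $x<1$. The left half of (\ref{crude}) gives
\[
e^x\Delta_X(x)\ge\E e^{\min(\eta,x)-\beta}-1\ge d_1-\beta-\E(\eta-x)_+ .
\]
Here $\E(\eta-x)_+\le d_\gamma/x^{\gamma-1}\le c_0$, because $\hat m_\gamma^+\le m_\gamma/q$ and $q^*\le q(1+q)$.

Next, $e^x\delta(x)\le d_1+(e-2)xd_1$ and $\theta\le1/\ln2$. The right side of (\ref{crude}), multiplied by $e^x$, is at most
\[
\theta\big((e-1)x+\beta\big)\min\{\beta/2,x\}\le\theta\Big(\frac e2\beta x+\frac{\beta^2}4\Big)\le(e-2)(3\beta x+\beta^2).
\]
Since $q^*\le\beta$, (\ref{old}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Uniform integrability gives $q\hat m_2^+\le\E(T^2;A_u)\to0$. It also shows that $m_1^-$ stays away from zero and that $\sigma$ is bounded. Thus $b=O(q)$, $d_2=o(q)$, $d_1\le\sqrt{d_2}\to0$ and $R=o(q)$. Now use (\ref{main}), (\ref{delay}) and Lemma \ref{l1}(a).
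\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Uniformly in $\mathcal K_q$ we have $d_2\le(s+o(1))q^*$ and $R=O(q^{3/2})$. Since $L\le0\le U$, Theorem \ref{t1} shows that the stated values cannot be exceeded in the limit. We construct processes that approach them.

Any law of $T^-$ and any law of a positive delay can be realized. With probability $1-q$ take a cycle of length $T^-$ with $\xi\equiv0$. With probability $q$ take a cycle of length $\chi+1$ on which $\xi$ jumps from $0$ to $u$ at time $\chi$. We use two families of laws of $T^-$.

(A) Let $v=1+\sigma_0^2$. Let $T^-=v$ with probability $1/v$, and $T^-=0$ otherwise. Put $\alpha^\pm=\ph_0^\pm(x)$.

(B) Suppose $x>1$, and fix $y\ge1$. Let $n=\lfloor y/\eps\rfloor$. Let $T^-=nv$ with probability $\sigma_0^2/n^2$, and $T^-=v$ otherwise, where $v=(1+(n-1)\sigma_0^2/n^2)^{-1}\to1$. Put $\alpha^\pm=\ph(x,y)$.

In both cases $m_1^-=1$ and $m_2^-\le1+\sigma_0^2$. If $q\to0$ and $x'\to x$, then by continuity
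\[
\eps^{-1}\E V\ph^\pm(x',V)=\E(T^-)^2\ph^\pm(x',\eps T^-)\to\ph_0^\pm(x)+\sigma_0^2\alpha^\pm .
\]
By Lemma \ref{l3} and (\ref{scale}), for any $x_q\to x$,
\begin{equation}\label{squeeze}
\sigma_0^2\alpha^--e^{-x}+o(1)\le\Delta_0(x_q)/q^*\le\sigma_0^2\alpha^++o(1).
\end{equation}
In both cases the two bounds differ by $ve^{-x}+o(1)$.

Put $j=\lfloor x/(vq^*)\rfloor-1$, $x_q^-=jvq^*$ and $x_q^+=(j+1-q)vq^*$. The variable $Y/\theta=q^*S$ takes values in $vq^*\mathbb Z$, so its tail is the same at these two points. Therefore
\[
\Delta_0(x_q^+)-\Delta_0(x_q^-)=e^{-x_q^-}-e^{-x_q^+}=q^*\big(ve^{-x}+o(1)\big).
\]
Hence in the limit the upper bound in (\ref{squeeze}) is attained along $x_q^+$, and the lower bound along $x_q^-$.

Now choose the delay. Fix $0<s'<s$, and put $z^+=x$ and $z^-=2(e^x-1)$. Use the sign $+$ for the supremum and $-$ for the infimum. Let $\eta=z^\pm$ with probability $s'q/(z^\pm)^2$, and $\eta=x-x_q^\pm\in(0,2vq^*]$ otherwise. Then $q\hat m_2^+\to s'$, so the process belongs to $\mathcal K_q$ for small $q$. Since $\sup|\Delta_0|=O(q)$, we have $\E\Delta_0(x-\eta)=\Delta_0(x_q^\pm)+O(q^2)$. By (\ref{dec}) and the cases of equality in (\ref{elem}), the ratio $(\Delta_X(x)-e^{-x}d_1)/q^*$ tends, respectively, to
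\[
\sigma_0^2\alpha^++s'e^{-x}g(x)\qquad\text{and}\qquad\sigma_0^2\alpha^--e^{-x}-\frac{s'e^{-x}}{4(e^x-1)} .
\]
By Lemma \ref{l1}(a), over the families (A) and (B) we have $\sup\alpha^+=U(x)$ and $\inf\alpha^-=L(x)$. Letting $s'\uparrow s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We have $\E(T^2;A_u)\to0$, and so $\E(T;A_u)=o(\sqrt q)$. Consequently
\[
m_1^-=m_1+o(\sqrt q),\qquad \hat m_1^+=o(q^{-1/2}),\qquad b/q\to2K,\qquad d_2=o(q).
\]
By (\ref{delay}), $\delta(x)=q^*e^{-x}\hat m_1^+/m_1+o(q)$ uniformly in $x\ge x_0$. Also $\eta\to0$ in probability, and $\sup|\Delta_0|=O(q)$. In view of (\ref{dec}), it suffices to prove that, uniformly in $x\ge x_0/2$,
\begin{equation}\label{goal}
\Delta_0(x)=q^*e^{-x}\Big(\Big(K-\frac12\Big)x-K+\frac v{m_1}\Big(\Big\{\frac tv\Big\}-\frac12\Big)\Big)+o(q),\qquad t=\frac{xm_1^-}{q^*}.
\end{equation}
In the non-arithmetic case we put $v=0$ and omit the term containing $v$. In the arithmetic case $\PP(S>t)$ is constant between lattice points, and the change of $e^{-x}$ accounts for the term $\{t/v\}$. So in that case we may assume $t\in v\mathbb Z$, provided that we allow $x\ge x_0/4$.

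The variable $m_1^-Z/\eps$ has density $\PP(T^->z)/m_1^-$, and $\PP(T^->z)\le\PP(T>z)/(1-q)$. By dominated convergence, $\E Z\min(Z,1)=o(q)$. Since $h$ is bounded and Lipschitz, (\ref{smooth}) gives $D_1=bh/2+o(q)$ uniformly. By (\ref{scale}), uniformly in $x$,
\begin{equation}\label{red}
\Delta_0(x)=q\,(K-\tfrac12)h(x)-r(\theta x)+o(q).
\end{equation}

Let $F$ be the law of $T$, let $F_u=\PP(T\in\cdot\,,\bar A_u)\le F$, and put $M_u=\sum_{n\ge0}F_u^{*n}$. The law of $S$ is $qM_u$. The measure $M_u$ is dominated by the renewal measure of $F$. So $M_u(I)\le C(1+|I|)$ for all intervals $I$, with $C$ independent of $u$. We have
\begin{equation}\label{two}
\frac{r(\theta x)}q=\frac1{m_1^-}\int_0^\infty M_u(t-z,t]\,\PP(T^->z)\,dz,\qquad
\PP(S>t)=\int M_u(t-z,t]\,F_u(dz).
\end{equation}
The second identity is obtained by summing over the number of the cycle that covers $t$.

Consider any sequence along which $u\to\infty$ and $x\to\bar x\in[x_0/4,\infty]$. Then $t\to\infty$. Along a subsequence the measures $M_u(t+\cdot)$ converge vaguely to a measure $M$. For a continuous $f$ with compact support, the functions $f_u(w)=\int f(y-t+w)M_u(dy)$ are uniformly bounded and satisfy
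\[
f_u(w)=f(w-t)+\int f_u(w+z)\,F_u(dz).
\]
The measure $F-F_u$ has mass $q\to0$. So the bounded continuous limit $\bar f(w)=\int f(y+w)M(dy)$ satisfies $\bar f(w)=\int\bar f(w+z)F(dz)$.

By the Choquet--Deny theorem \cite[Ch.~XI, \S9]{Fe}, a bounded continuous solution of this equation is constant if $F$ is non-arithmetic, and has period $v$ if $F$ has span $v$. In the first case $M$ is a multiple of Lebesgue measure, and $M_u(t-z,t]\to cz$. In the second it is a multiple of the counting measure on $v\mathbb Z$, and $M_u(t-z,t]\to cv\lceil z/v\rceil$. Here $c\ge0$ is a constant.

We now pass to the limit in (\ref{two}) by dominated convergence, using $\E T^2<\infty$ and $\E(1+T;A_u)\to0$. The second identity gives $e^{-\bar x}=cm_1$. The first gives
\[
\frac{r(\theta x)}q\to\frac c{m_1}\cdot\frac{m_2+vm_1}2=e^{-\bar x}\Big(K+\frac v{2m_1}\Big).
\]
Since the sequence was arbitrary, $r(\theta x)=qe^{-x}(K+v/(2m_1))+o(q)$ uniformly over the points considered. Together with (\ref{red}) this proves (\ref{goal}).
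\end{proof}

\section{Examples}

\emph{Example 1. The $M/G/1$ queue.} Customers arrive at rate $\lambda$, the service time is $W$, and $0<\rho=\lambda\E W<1$. Let $Q(t)$ be the number of customers in the system, with $Q(0)=0$. A cycle consists of an exponential idle period and an independent busy period, so $T$ is non-arithmetic. The classical formulas for the busy period (see \cite[Section 4]{AMZ}) give
\[
m_1=\frac1{\lambda(1-\rho)},\qquad m_2=\frac2{\lambda^2(1-\rho)}+\frac{\E W^2}{(1-\rho)^3}.
\]
Also $0<q(u)\to0$. Theorem \ref{t3} yields the following.

\begin{Stat}\label{s1}
Let $\lambda$ and the law of $W$ be fixed, with $0<\rho<1$ and $\E W^2<\infty$. As $u\to\infty$, uniformly in $x\ge x_0>0$,
\[
\Delta_Q(x)=q^*e^{-x}\Big(\lambda(1-\rho)\hat m_1^++\Big(K-\frac12\Big)x-K\Big)+o(q),\qquad K=1-\rho+\frac{\lambda^2\E W^2}{2(1-\rho)} .
\]
\end{Stat}

Statement 1 of \cite{AMZ} assumes $\E W^3<\infty$ and gives two inequalities in place of this equality.

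\medskip
\emph{Example 2. The $M/M/1$ queue.} Let $W$ be exponential with rate $\mu>\lambda$, and let $u\ge2$ be an integer. Then $K=1-\rho+\rho^2/(1-\rho)$. Start the queue from state $i$, let $\tau$ be its hitting time of $\{0,u\}$, and put $f_i(s)=\E(e^{-s\tau};Q(\tau)=u)$. The equations
\[
(\lambda+\mu+s)f_i=\lambda f_{i+1}+\mu f_{i-1},\qquad f_0=0,\quad f_u=1,
\]
have the solution $f_i=\rho^{(u-i)/2}\sinh(iw)/\sinh(uw)$, where $2\sqrt{\lambda\mu}\cosh w=\lambda+\mu+s$. At $s=0$ we have $e^{-2w}=\rho$ and $dw/ds=1/(\mu-\lambda)$. Since $q=f_1(0)$ and $\hat m_1^+=1/\lambda-f_1'(0)/f_1(0)$,
\[
q=\frac{(1-\rho)\rho^{u-1}}{1-\rho^u},\qquad
\hat m_1^+=\frac1\lambda+\frac1{\mu-\lambda}\Big(u\,\frac{1+\rho^u}{1-\rho^u}-\frac{1+\rho}{1-\rho}\Big).
\]
The coefficient of $u$ differs from that in \cite[Example 2]{AMZ}, where a factor appears to have been lost in differentiating the generating function. For $u=2$ our formula gives the evident value $1/\lambda+1/(\lambda+\mu)$. Substitution in Statement \ref{s1} gives an explicit answer.

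\begin{Stat}
For the $M/M/1$ queue with fixed $0<\lambda<\mu$, as $u\to\infty$ through the integers, uniformly in $x\ge x_0>0$,
\[
\Delta_Q(x)=\rho^{u-1}e^{-x}\Big(\rho(1-\rho)u-\rho(1+2\rho)+\frac{1-3\rho+4\rho^2}{2}\,x\Big)+o(\rho^u).
\]
\end{Stat}

For fixed $x\in(0,1)$, the two bounds that (\ref{old}) gives for this queue differ by a quantity of order $u\rho^u$, which is the order of $\Delta_Q(x)$ itself.

\begin{thebibliography}{99}

\bibitem{AMZ} K. Akbash, I. Matsak, O. Zakusylo, Estimates of the probability of a regenerative process reaching a high level, arXiv:2510.24600 (2025).

\bibitem{BG} J. Blanchet, P. W. Glynn, Uniform renewal theory with applications to expansions of random geometric sums, \emph{Adv. Appl. Probab.} 39 (2007), 1070--1097.

\bibitem{Br} M. Brown, Error bounds for exponential approximations of geometric convolutions, \emph{Ann. Probab.} 18 (1990), 1388--1402.

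\bibitem{CN} H. Carlsson, O. Nerman, An alternative proof of Lorden's renewal inequality, \emph{Adv. Appl. Probab.} 18 (1986), 1015--1016.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{GNT} P. W. Glynn, M. K. Nakayama, B. Tuffin, Using simulation to calibrate exponential approximations to tail-distribution measures of hitting times to rarely visited sets, \emph{Proc. Winter Simulation Conference}, 2018.

\bibitem{Ka} V. Kalashnikov, \emph{Geometric Sums: Bounds for Rare Events with Applications}, Kluwer, 1997.

\bibitem{Lo} G. Lorden, On excess over the boundary, \emph{Ann. Math. Statist.} 41 (1970), 520--527.

\bibitem{PR} E. A. Pek\"oz, A. R\"ollin, New rates for exponential approximation and the theorems of R\'enyi and Yaglom, \emph{Ann. Probab.} 39 (2011), 587--608.

\bibitem{VK} S. Yu. Vsekhsvyatskii, V. V. Kalashnikov, Estimates in R\'enyi's theorem in terms of renewal theory, \emph{Theory Probab. Appl.} 33 (1988), 347--352.

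\bibitem{WL} S. Wang, Z. Lu, On completion times under memoryless catastrophe, arXiv:2609.16566 (2026).

\end{thebibliography}

\end{document}
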